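# Polynomial-Time Near-Minimax Dynamic Transfer Learning from a Known Smooth Source under Slow Compact Group Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic transfer learning carries a classifier from a labeled source task along a sequence of unlabeled, slowly changing target tasks. However, existing error bounds say little about whether the best possible transfer can be computed. We study tasks that evolve by small unknown steps in a known compact connected Lie group, such as the rotations. Suppose that the source is smooth along the group and that we have an accurate model of its density, with bounded logarithm. We show that aligning consecutive tasks attains twice the minimax risk of computationally unbounded learners, plus any chosen slack. This takes polynomially more unlabeled data, logarithmically many updates per time stamp, and polynomial time, where a group operation or Brownian draw counts as one step. It needs no margin, identifiability or conditioning assumption, and it also covers every historical task. Without the history, a problem of this kind can require exponential effort from every statistical query learner, although it is statistically easy. For these learners, our limit on the step size is optimal up to polylogarithmic factors. We also give an error bound for arbitrary sources, in terms of the stability of the classifier under augmentation.

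## 1 Introduction

A deployed classifier often faces a distribution that keeps moving, for example because a camera turns or a sensor drifts. Labels are available at the start, and afterwards only unlabeled data arrive. Wu and He [2022] formulated dynamic transfer learning for such problems. Their framework L2E divides the evolution into *meta-pairs* of consecutive tasks and reduces a distribution discrepancy on each pair. It aims to reach the newest task in a few updates without forgetting earlier ones. In their ablation on gradually rotated and corrupted images, removing the unlabeled target history roughly halves the accuracy.

The available theory explains only part of this. The bound of Wu and He contains errors on the historical target tasks, whose labels are unknown. Bounds for gradual self-training [Kumar et al., 2020; Wang et al., 2022] need no target labels, but they assume that each adaptation problem is solved exactly. These problems are generally nonconvex. Moreover, none of these bounds says whether another method could do much better on the given source.

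In this paper, we ask whether efficient alignment of consecutive tasks can compete with *every* transfer method. We answer this question when the tasks evolve under a known compact connected Lie group. The answer shows that the history has computational value even when the newest task alone contains all the information needed. Our contributions are the following.

- For every smooth source with an accurate, bounded log-density model, and sufficiently small steps, a polynomial-time learner comes within a factor of two of the minimax risk for that source. It needs polynomially more data and an arbitrarily small additive slack (Theorem 1).
- For arbitrary sources, and steps small relative to an augmentation scale, we bound the error by the instability of the classifier under augmentation. The sample size does not depend on dimension or classifier complexity (Theorem 2).
- For statistical query learners, we give an example in which removing the history raises the cost from polynomial to exponential. It also shows that the speed limit is nearly optimal, and that slow evolution without the group structure is not enough (Theorem 4).

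Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the error bounds and the algorithm, Section 5 the lower bounds, and Section 6 the conclusion. All proofs are in the appendices.

## 2 Related Work

### 2.1 Transfer Learning

Static bounds involve a source error, a discrepancy and an unobserved labeling term [Ben-David et al., 2010]. When the shift is an unknown transformation, symmetries of the source can prevent its identification [Gulrajani and Hashimoto, 2022]. Berthet et al. [2026] study symmetry and estimation for group actions. We allow arbitrary exact or approximate symmetries and compare with the minimax risk that they impose.

### 2.2 Continuous Adaptation

Kumar et al. [2020] bounded the error of gradual self-training under a margin condition. In their Gaussian analysis they left the optimization question open. Wang et al. [2022] gave a bound with linear, rather than exponential, dependence on the number of tasks, using exact empirical risk minimization. Zhou et al. [2026] analyze test-time updates when the unsupervised loss is locally strongly convex and aligned with the task loss. To our knowledge, no earlier result gives an efficient learner that competes with the minimax risk for every source in a class as broad as ours.

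### 2.3 Alignment and Its Complexity

Smoothing is a classical way to enlarge basins of attraction in image registration [Lefébure and Cohen, 2001; Mobahi et al., 2012; Buchanan et al., 2022]. Our analysis uses the tangential cone condition of Hanke et al. [1995]. Our update and its monotonicity argument follow the Levenberg–Marquardt scheme of Hanke [1997]. These two works assume the condition, whereas we prove a version with universal constants for our discrepancy.

The heat estimates are classical. They come from the iterated gradient expansion [Ledoux, 1995; Driver, 1995], parabolic frequency [Poon, 1996], and the inequalities of Wang [1997] and Hamilton [1993]. Our hard instance is a variant of the hidden-direction distributions of Diakonikolas et al. [2017] and Bruna et al. [2021]. We analyze it by the correlation method of Feldman et al. [2017].

## 3 Problem Setting

Let $\mathcal X$ be the input space and $\mathcal Y$ a finite label set. A known compact connected Lie group $G$ acts measurably on $\mathcal X$. The action need not be linear. For a distribution $\mathcal D$ of $(x,y)$, write $g\mathcal D$ for the distribution of $(gx,y)$.

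We fix a bi-invariant Riemannian metric on $G$ and write $|g|$ for the distance from $g$ to the identity $\mathrm{id}$. On $SO(d)$ and its subgroups, we use the metric given by the Frobenius norm.

The labeled source task is $\mathcal D_0$, and the unlabeled target tasks are $\mathcal D_1,\dots,\mathcal D_N$. Their input marginals are $\mu_j$, with $\mu=\mu_0$. The classification error on $\mathcal D_j$ is $\epsilon_j(\cdot)$. We are given an arbitrary source classifier $h$. If the source also evolves, as in [Wu and He, 2022], then $\mathcal D_0$ is its initial task, and we do not need the later ones.

**Definition 1 (Group Evolution).** The tasks form a *$(\Delta,\zeta)$-evolution* if there are unknown $a_1,\dots,a_N\in G$ with
$$|a_j|\le\Delta,\qquad \mathrm{TV}(\mathcal D_j,a_j\mathcal D_{j-1})\le\zeta .$$
When $\zeta=0$, we have $\mathcal D_j=g_j\mathcal D_0$ for $g_j=a_j\cdots a_1$.

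The steps are fixed in advance but may change direction arbitrarily. The total length $N\Delta$ is unrestricted.

For $A$ in the Lie algebra, let $AF(g)=\frac{d}{dt}F(ge^{tA})|_{t=0}$. Given an orthonormal basis $(E_i)$, put $\mathcal L=\frac12\sum_iE_i^2$. Let $\pi_t$ be the law at time $t$ of Brownian motion on $G$, with generator $\mathcal L$, started at $\mathrm{id}$. A draw $\xi\sim\pi_t$ is a random augmentation. For functions on $G$ or on $\mathcal X$, write
$$P_tF(\cdot)=\mathbb E_{\xi\sim\pi_t}F(\xi\,\cdot).$$

**Running time.** We charge one step for an arithmetic operation, a product or exponential in $G$, the application of a group element to an input, a draw from $\pi_t$, or an evaluation of a given source model.

## 4 The Proposed Framework

We first state the guarantees and then describe the algorithm, which we call consecutive-pair alignment (CPA). It outputs elements $\hat g_j\in G$ that move each target task back toward the source.

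### 4.1 Error Bounds

If $g_N$ were known, the classifier $h\circ g_N^{-1}$ would have target error exactly $\epsilon_0(h)$. Our benchmark measures how closely any learner can reproduce this classifier.

**Definition 2 (Minimax Transfer Risk).** Let
$$R_m^*=\inf_{\hat h}\ \sup_{(\Delta,0)\text{-evolutions of }\mathcal D_0}\ \mathbb E\,\mu_N\big(\hat h\ne h\circ g_N^{-1}\big).$$
The infimum is over all learners that know $\mu$ and $h$, have unlimited computation, and receive $m$ unlabeled examples from each target task.

When $h$ labels the source correctly, $R_m^*$ is the usual minimax classification error on the newest task.

**Definition 3 ($\Lambda$-regularity).** The source is *$\Lambda$-regular* if, for every measurable $\phi:\mathcal X\to[-1,1]$, the function $F(g)=\mathbb E_\mu\phi(gx)$ is smooth and satisfies $|\mathcal L^kF|\le(\Lambda k)^{2k}$ for all $k\ge1$.

**Theorem 1.** *Fix $m,N\ge1$, $B\ge1$ and $\alpha,\delta\in(0,1)$. Put*
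$$\theta=\frac{\alpha}{4mN},\qquad k=\lceil\log_2(4B/\theta^2)\rceil .$$
*Assume the following.*

1. *The source is $\Lambda$-regular for a known $\Lambda>0$.*
2. *We can evaluate a function $f:\mathcal X\to[-B,B]$ such that $\mathrm{KL}(\mu\|p)\le\theta^2$, where $p\propto e^f\gamma$ for some $G$-invariant probability measure $\gamma$.*
3. *The tasks form a $(\Delta,0)$-evolution with $\Delta\le 1/(40\Lambda k^{3/2})$.*

*Then, with probability at least $1-\delta$, CPA satisfies for all $j\le N$*
$$\mathrm{TV}(\hat g_j\mu_j,\mu)\le2\theta,\qquad \mu_j\big(h\circ\hat g_j\ne h\circ g_j^{-1}\big)\le2R_m^*+\alpha .$$
*In particular,*
$$\epsilon_j(h\circ\hat g_j)\le\epsilon_0(h)+2R_m^*+\alpha .$$
*CPA makes at most $17k$ updates per time stamp. It uses $\mathrm{poly}(m,N,B,1/\alpha,\log(1/\delta))$ unlabeled examples per task. Its running time is polynomial in these parameters and $\dim G$.*

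Thus, under these assumptions, vanishing transfer risk with polynomially many examples implies vanishing transfer risk in polynomial time. The classifier may be discontinuous and have no margin. The likelihood may have many local maxima and singular Fisher information. The speed limit depends only logarithmically on the horizon, the accuracy and the competitor's sample size.

Observation noise is enough for regularity.

**Proposition 1.** *Let $G\subseteq SO(d)$, and let $z$ have any distribution with $|z|\le R$. Let $\mu$ be the law of $z$ plus independent $\mathcal N(0,\sigma^2I)$ noise, where $\sigma\le R$, conditioned on a ball $\{|x|\le R'\}$ of probability at least $0.9$. Then $\mu$ is $\Lambda$-regular with $\Lambda=4(R/\sigma)\sqrt{\dim G}$. Moreover, $\mu\propto e^f\gamma$ for an invariant $\gamma$, where*
$$f(x)=\log\mathbb E_z e^{(\langle x,z\rangle-|z|^2/2)/\sigma^2},\qquad |f|\le (RR'+R^2/2)/\sigma^2 .$$

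For example, Theorem 1 applies to every given finite Gaussian mixture of this form, with no separation between components.

Our second bound needs neither regularity nor a density model. Fix an augmentation scale $\tau>0$ and an accuracy $\eta\in(0,1/2]$. With batch size $n$, we require
$$\Delta\le\rho:=\frac1{13}\sqrt{\frac{\tau}{\log(1/\eta)}},\qquad \zeta\le\frac\eta2,\qquad n=\Big\lceil\frac{16\log(7N/\delta)}{\eta^2}\Big\rceil. \tag{1}$$
For independent $\xi,\xi'\sim\pi_\tau$, define
$$\psi_h(x)=\Pr[h(\xi x)\ne h(\xi'x)],\qquad \beta=\mathbb E_\mu P_{2\tau}\psi_h .$$
The number $\beta$ measures the instability of $h$ under augmentation. It can be estimated from unlabeled source data.

**Theorem 2.** *Take any source, any classifier $h$, and any $(\Delta,\zeta)$-evolution satisfying (1). Let $h_j(x)=h(\xi\hat g_jx)$ be the randomized classifier with $\xi\sim\pi_{3\tau}$ and $\hat g_0=\mathrm{id}$. With probability at least $1-\delta$, CPA satisfies for all $j\le N$*
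$$\epsilon_j(h_j)\le\epsilon_0(h_0)+j\zeta+2j\Delta\sqrt{\frac{\log(1/\eta)}\tau}\,\big(\beta+12j\eta\big).$$
*It uses at most $2n$ examples per task and time $\mathrm{poly}(N,\dim G,1/\eta,\log(1/\delta))$.*

A term of order $N\Delta\beta/\sqrt\tau$ is unavoidable. Put mass $a$ uniformly on a circle of length $2N\Delta$, label its two halves differently, and put the remaining mass on a fixed point. Then $\beta\le1.2\,a\sqrt\tau/(N\Delta)$. A half turn is indistinguishable from no motion and reverses every label on the circle. Hence every learner has worst-case error at least $a/2$.

### 4.2 CPA Framework

CPA is built around a *critic*, which is a measurable function $\psi:\mathcal X\to[0,1]$. A call to the critic at $x$ returns an independent random value in $[0,1]$ with mean $\psi(x)$. CPA keeps the mean of the smoothed critic nearly constant over time. Theorem 1 uses a critic derived from the source log-density, and Theorem 2 uses $\psi_h$.

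#### Meta-Pairs of Tasks

Set $\hat g_0=\mathrm{id}$. At time $j$, draw fresh batches $S\sim\mu_{j-1}^n$ and $S'\sim\mu_j^n$. For $b\in G$, define functions of $g\in G$ by
$$z(g)=\frac1n\sum_{x\in S}P_\tau\psi(g\hat g_{j-1}x),\qquad U(b)(g)=\frac1n\sum_{x\in S'}P_\tau\psi(gb\hat g_{j-1}x).$$
From now on, $\|\cdot\|$ is the norm of $L^2(\pi_\tau)$. The discrepancy of the pair is
$$Q(b)=\|U(b)-z\|.$$
This is a maximum mean discrepancy whose features are augmented copies of the critic. It nearly vanishes at some $b$ with $|b|\le\Delta$, whatever errors were made earlier. This is why we compare consecutive tasks.

#### Fast Adaptation

Let $J_bA=\frac d{dt}U(be^{tA})|_{t=0}$. The linearized discrepancy at $b$ is
$$\ell(A)=\|U(b)-z+J_bA\|.$$
Start with $b=\mathrm{id}$ and repeat the following steps.

1. By sampling, compute a Euclidean least-squares residual $\tilde\ell(A)=|\tilde R+\tilde JA|$ that is within $\eta$ of $\ell(A)$ for all $|A|\le\rho$.
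2. If $\tilde\ell(0)\le10\eta$, return $\hat g_j=b\hat g_{j-1}$.
3. Otherwise, let $A$ minimize $\tilde\ell(A)^2+\lambda|A|^2$, with $\lambda>0$ chosen so that $\tilde\ell(0)/3\le\tilde\ell(A)\le\tilde\ell(0)/2$. Replace $b$ by $be^A$.

**Theorem 3.** *Take any critic, any source, and any $(\Delta,\zeta)$-evolution satisfying (1). With probability at least $1-\delta$, the following hold for all $j\le N$.*

(a) *CPA makes at most $8\log(1/\eta)$ updates at time $j$, using $\mathrm{poly}(\dim G,1/\eta,\log(N/\delta))$ steps and critic calls.*

(b) *The uncorrected motion $s_j=\hat g_ja_j\hat g_{j-1}^{-1}$ satisfies $|s_j|\le\Delta$.*

(c) *The score $C_j=\mathbb E_{\mu_j}P_{2\tau}\psi(\hat g_jx)$ satisfies $|C_j-C_0|\le12j\eta$.*

A generic smoothness argument bounds the linearization error by $O(\Delta^2/\tau)$, which does not improve with more data. Lemma 2 instead bounds it by a small fraction of the change in $U$, up to $\eta$. Thus $U$ is nearly linear even along directions in which it hardly changes, and no condition number appears.

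#### Historical Tasks

The source classifier is never modified. Storing one group element per time stamp therefore preserves the guarantees on all historical tasks.

## 5 Lower Bounds

A *statistical query* (SQ) learner accesses a task by asking for the mean of a function into $[-1,1]$. It receives an answer within a given tolerance [Kearns, 1998]. This model covers methods that use moments or mean gradients to that precision. CPA can be run in it, with polynomially many queries of inverse-polynomial tolerance.

Let $G=SO(d)$ and $\gamma=\mathcal N(0,I_d)$. For a unit vector $w$, define the task $\mathcal D^w$ by
$$\frac{d\mu^w}{d\gamma}(x)=\frac{2+\cos(\sqrt d\langle w,x\rangle)}{2+e^{-d/2}},\qquad y=h^w(x):=\operatorname{sign}\cos\big(\sqrt d\langle w,x\rangle/2\big).$$
The source is $\mathcal D^{e_1}$, with $h=h^{e_1}$. It is known exactly to every learner.

**Theorem 4.** *This source is $3d^{3/2}$-regular and satisfies assumption 2 of Theorem 1 with $B=2$. As $d\to\infty$, the following hold.*

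(a) *From $d^3$ unlabeled examples of $\mathcal D^w$ alone, an unbounded learner attains expected error $o(1)$, uniformly in $w$.*

(b) *Consider an SQ learner that sees only the newest marginal $\mu^w$ and makes at most $e^{d/100}$ queries of tolerance $e^{-d/100}$. For some $w$, its expected error is at least $1/2-o(1)$.*

(c) *Every $\mathcal D^w$ ends a $(5/d^2,0)$-evolution with $N=d^2$. On every such evolution, the SQ version of CPA attains expected error $o(1)$ with $\mathrm{poly}(d)$ queries of tolerance $1/\mathrm{poly}(d)$. The sampling version does so in time $\mathrm{poly}(d)$.*

(d) *For each $\kappa\in(0,1)$, there are sequences of $\mathrm{poly}(d,1/\kappa)$ tasks from the source to each $\mathcal D^w$, with consecutive total variation distances at most $\kappa$, for which (b) holds even if every marginal may be queried.*

Parts (a)–(c) show that the history can be statistically unnecessary and yet computationally essential. Part (d) shows that small consecutive $L^1$-divergence, the measure of continuity in the first bound of Wu and He [2022], does not by itself give this benefit.

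The example also limits the speed. Take $N=1$, $\Delta=5$, $\alpha=\delta=1/10$ and $m=\lceil e^{2d^{3/4}}\rceil$. Then $\Lambda\Delta=15d^{3/2}\le k^2$ and $R_m^*=o(1)$. Every polynomial in $m$ and $d$ is $e^{O(d^{3/4})}$. By (b), the speed limit $1/(40\Lambda k^{3/2})$ of Theorem 1 cannot be raised to $k^2/\Lambda$ for efficient SQ learners.

## 6 Conclusion

Under slow compact group drift, aligning consecutive tasks is efficient and nearly minimax for every regular source with an accurate, bounded log-density model. For SQ learners, the corresponding static problem can be exponentially hard. We have not optimized the polynomial in the sample size, and we do not know whether the factor of two is necessary. Noncompact groups are not covered. Other kinds of drift, such as growing noise, enter only through $\zeta$ in Theorems 2 and 3.

## A Appendices

We use the following standard facts.

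- The law $\pi_t$ is invariant under conjugation, so $\xi g$ and $g\xi$ have the same law. Hence $P_t$ commutes with translations and with the derivatives $A$.
- For $t>0$, $P_t$ maps bounded measurable functions on $G$ to smooth functions.
- Every $g\in G$ equals $e^A$ for some $A$ with $|A|=|g|$.
- We have $\mathrm{dist}(e^A,e^{A'})\le|A-A'|$. Indeed, up to translation, the differential of the exponential is an average of the isometries $\mathrm{Ad}(e^{-sA})$.

**Lemma 1.** *Let $F:G\to[-1,1]$ be measurable and let $\eta\in(0,1/2]$.*

(a) *For $T>0$ and $l\ge0$, $|A^lP_TF|\le|A|^l\sqrt{l!/T^l}$.*

(b) *For $s\in G$, $|P_\tau F(s)|\le e^{|s|^2/(2\tau)}\|F\|$.*

(c) *The function $w=P_{\tau/2}F$ satisfies $\|Aw\|\le|A|\sqrt{5\log(1/\eta)/\tau}\,(\|w\|+\eta)$.*

(d) *If $F\ge0$, then $v=P_\tau F$ satisfies $|Av|\le|A|\sqrt{2\log(1/\eta)/\tau}\,(v+\eta)$ pointwise.*

*Proof.* Write $|\nabla^lu|^2=\sum_{i_1,\dots,i_l}(E_{i_1}\cdots E_{i_l}u)^2$. Fix $g$, and for $0\le t<T$ let
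$$H(t)=P_t[(P_{T-t}F)^2](g).$$
We have $\mathcal L(u^2)-2u\mathcal Lu=|\nabla u|^2$, and each $E_i$ commutes with $P_t$. Induction therefore gives
$$H^{(l)}(t)=P_t\big[|\nabla^lP_{T-t}F|^2\big](g)\ge0.$$
By Bernstein's theorem, a smooth function on $[0,T)$ whose derivatives are all nonnegative equals its Taylor series at $0$ on that interval [Widder, 1941, Ch. IV]. Jensen's inequality gives $H(t)\le P_T(F^2)(g)$. Thus, with $c_l=|\nabla^lP_TF(g)|^2/l!$,
$$H(t)=\sum_lc_lt^l,\qquad \sum_lc_lT^l\le P_T(F^2)(g)\le1. \tag{2}$$
This proves (a).

For (b), take $T=\tau$ and $g=\mathrm{id}$, and write $s=e^A$ with $|A|=|s|$. By (a), the function $t\mapsto P_\tau F(e^{tA})$ equals its Taylor series. Cauchy–Schwarz gives
$$|P_\tau F(s)|\le\sum_l|A|^l\sqrt{c_l/l!}\le\Big(\sum_lc_l\tau^l\Big)^{1/2}e^{|A|^2/(2\tau)}.$$
Now apply (2).

For (c), assume $w\ne0$, and take $T=3\tau/2$ and $g=\mathrm{id}$. Then $H(\tau)=\|w\|^2$ and $H'(\tau)=\|\nabla w\|^2$. Under the probability weights $c_l\tau^l/H(\tau)$, the mean of $l$ is $\tau H'(\tau)/H(\tau)$. Jensen's inequality and (2) give
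$$(3/2)^{\tau H'(\tau)/H(\tau)}\le1/H(\tau).$$
Since $2/\log(3/2)<5$, we obtain $\tau\|\nabla w\|^2\le5\|w\|^2\log(1/\|w\|)$. It remains to use
$$s\sqrt{\log(1/s)}\le(s+\eta)\sqrt{\log(1/\eta)}\qquad(0\le s\le1). \tag{3}$$
This is clear for $s\ge\eta$. For $s<\eta$ it holds because the left side increases on $[0,1/2]$.

For (d), assume that $F$ is not almost everywhere zero, so that $u_t=P_{\tau-t}F\in(0,1]$ for $t<\tau$. By Cauchy–Schwarz,
$$\frac d{dt}P_t(u_t\log u_t)=\frac12P_t\Big(\frac{|\nabla u_t|^2}{u_t}\Big)\ge\frac{|\nabla v|^2}{2v}.$$
Integrate and use $u_t\log u_t\le0$. This gives $\tau|\nabla v|^2\le2v^2\log(1/v)$, and (3) completes the proof. ∎

**Lemma 2 (Tangential Cone Condition).** *For every batch, every $b\in G$ and every $|A|\le\rho$,*
$$\|U(be^A)-U(b)-J_bA\|\le\tfrac1{10}\big(\|U(be^A)-U(b)\|+\eta\big).$$

*Proof.* The function $u=U(b)$ equals $P_\tau F$, where
$$F(g)=\frac1n\sum_{x\in S'}\psi(gb\hat g_{j-1}x)\in[0,1].$$
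Let $A'=\mathrm{Ad}(b)A$. Then $|A'|=|A|$ and $U(be^{tA})(g)=u(ge^{tA'})$. Define
$$w_t=\frac d{dt}U(be^{tA})=(A'u)(\,\cdot\,e^{tA'}).$$
Then $w_t=P_{\tau/2}F_t$, where $F_t=(A'P_{\tau/2}F)(\,\cdot\,e^{tA'})$. By Lemma 1(a), $|F_t|\le\rho\sqrt{2/\tau}\le1$. Since $\partial_tw_t=A'w_t$, Lemma 1(c) gives
$$\|\partial_tw_t\|\le\kappa(\|w_t\|+\eta),\qquad\kappa=\sqrt5/13 .$$

Put $W=\max_{0\le t\le1}\|w_t\|$ and $V=\int_0^1w_t\,dt=U(be^A)-U(b)$. For every $t\in[0,1]$,
$$\|V-w_t\|\le\kappa(W+\eta)\int_0^1|s-t|\,ds\le\frac\kappa2(W+\eta).$$
Taking $t$ with $\|w_t\|=W$ gives $(1-\kappa/2)(W+\eta)\le\|V\|+\eta$. Taking $t=0$ then gives
$$\|V-J_bA\|\le\frac\kappa{2-\kappa}(\|V\|+\eta).$$
Finally, $\kappa/(2-\kappa)<1/10$. ∎

### A.1 Proof of Theorem 3

Fix $j$ and condition on the earlier steps. Let $b^*=\hat g_{j-1}a_j^{-1}\hat g_{j-1}^{-1}$. By bi-invariance, $|b^*|\le\Delta\le\rho$.

**Sampling error.** Let $\bar z$ and $\bar U$ be the expectations of $z$ and $U$ over the batches. Definition 1 gives $\|\bar U(b^*)-\bar z\|\le\zeta$.

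Each of $\|z-\bar z\|$ and $\|U(b^*)-\bar U(b^*)\|$ has mean at most $1/(2\sqrt n)$. Each changes by at most $1/n$ when one example changes. By McDiarmid's inequality, each is at most
$$\frac1{2\sqrt n}+\sqrt{\frac{\log(4N/\delta)}{2n}}\le\sqrt{\frac{\log(7N/\delta)}n}\le\frac\eta4,$$
except with probability $\delta/(4N)$. Assume these events for all $j$, at a total cost of $\delta/2$. Then $Q(b^*)\le\eta$.

**Convergence.** Assume for now that step 1 always succeeds. Suppose that $b^*=be^{A^*}$ with $|A^*|=\mathrm{dist}(b,b^*)\le\Delta$. This holds initially. Put $q=Q(b)$. By Lemma 2, for $|A|\le\rho$,
$$|Q(be^A)-\ell(A)|\le\big(q+Q(be^A)+\eta\big)/10. \tag{4}$$
If the loop does not stop, then $\tilde\ell(0)>10\eta$ and $q>9\eta$. Applying (4) to $A^*$ gives
$$\tilde\ell(A^*)\le2.2\eta+q/10\le2.3\eta+\tilde\ell(0)/10<\tilde\ell(0)/3. \tag{5}$$

The ridge solution $A$ in step 3 is the point of least norm in the convex set $\{A':\tilde\ell(A')\le\tilde\ell(A)\}$. By (5), this set contains $A^*$. The projection inequality gives
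$$|A|^2+|A^*-A|^2\le|A^*|^2 .$$
Hence $|A|\le\rho$ and $\mathrm{dist}(be^A,b^*)\le|A^*-A|\le\Delta$, so the supposition is preserved. On termination $s_j=b(b^*)^{-1}$, which proves (b).

Next, $\ell(A)\le(q+\eta)/2+\eta$. With (4), this gives
$$0.9\,Q(be^A)\le0.6q+1.6\eta .$$
Since $q>9\eta$, we get $Q(be^A)\le7q/8$. Initially $q\le1$, so there are at most $8\log(1/\eta)$ updates. On termination, $Q(b)\le11\eta$.

**Conservation of the score.** For the returned $b$, we have $C_{j-1}=\int\bar z\,d\pi_\tau$ and $C_j=\int\bar U(b)\,d\pi_\tau$. The element $b$ depends on the batches, but Lemma 1(b) controls this dependence. With $F=U(b^*)-\bar U(b^*)$,
$$\Big|\int\big(U(b)-\bar U(b)\big)d\pi_\tau\Big|=|P_\tau F(s_j)|\le e^{\rho^2/(2\tau)}\,\frac\eta4\le\frac\eta2 .$$
Therefore $|C_j-C_{j-1}|\le\eta/2+11\eta+\eta/4\le12\eta$, which proves (c).

**Implementing step 1.** Let $M$ be the Gram matrix of $U(b)-z$ and the vectors $\sqrt\tau J_bE_i$. All these vectors have norm at most $1$. We have $\ell(A)^2=v^\top Mv$ for $v=(1,A/\sqrt\tau)$, and $|v|^2\le2$ when $|A|\le\rho$.

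By Lemma 1(a), the quotient $\big(U(be^{t\sqrt\tau E_i})-U(b)\big)/t$ is within $t$ of $\sqrt\tau J_bE_i$. Take $t$ to be a small constant times $\eta^2/(1+\dim G)$. It then suffices to estimate inner products among $z$ and $1+\dim G$ values of $U$, to inverse-polynomial accuracy.

Each such inner product is the mean of a product of two critic calls. The calls share $g\sim\pi_\tau$ and use independent batch indices and augmentations. Hoeffding's inequality therefore gives a symmetric estimate of $M$ within $\eta^2/2$ in Frobenius norm, using polynomially many calls. The total failure probability over all iterations can be made at most $\delta/2$.

Projection onto the positive semidefinite cone does not increase the error. If $\tilde M$ is the result, then $\tilde\ell(A)=|\tilde M^{1/2}v|$ satisfies $|\tilde\ell^2-\ell^2|\le\eta^2$. Hence $|\tilde\ell-\ell|\le\eta$.

**Implementing step 3.** The ridge residual is $\lambda(\tilde J\tilde J^\top+\lambda I)^{-1}\tilde R$. At $\lambda=2\operatorname{tr}(\tilde J^\top\tilde J)$, its norm is at least $2\tilde\ell(0)/3$. Multiplying $\lambda$ by $2/3$ multiplies this norm by a factor in $[2/3,1]$. So the first value in this geometric sequence with residual at most $\tilde\ell(0)/2$ is admissible.

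By (5), the squared residual is at most $\tilde\ell(0)^2/9+\lambda\rho^2$. The search therefore ends after logarithmically many trials. This proves (a). ∎

**The SQ version.** Replace $U,z$ by $\bar U,\bar z$. Lemma 2 is unchanged, and there is no sampling error from batches. Each value $\bar U(b)(g)$ or $\bar z(g)$ is one statistical query. Averaging products of these values over draws of $g$ estimates $M$ as before.

### A.2 Proof of Theorem 1

**The critic.** Set $\tau=1/(4\Lambda^2k^2)$ and $\eta=4^{-k}/(12N)$. Since $2^k\ge12N$, we have $\log(1/\eta)\le k\log8$. Hence
$$\rho\ge\frac1{26\sqrt{\log8}\,\Lambda k^{3/2}}\ge\Delta,\qquad 8\log(1/\eta)\le17k .$$
Also, $1/\eta$ is polynomial in $m$, $N$, $B$ and $1/\alpha$. So Theorem 3 applies with the claimed resources.

Theorem 3 conserves a smoothed score, so we choose a critic that undoes the smoothing:
$$\psi=\frac12+\frac1{2^{k+1}B}\sum_{i=1}^k(-1)^{i-1}\binom ki P_{2\tau(i-1)}f .$$
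To call it, draw $i\sim\mathrm{Binomial}(k,1/2)$. If $i=0$, return $1/2$. Otherwise draw $\xi\sim\pi_{2\tau(i-1)}$ and return $\big(1+(-1)^{i-1}f(\xi x)/B\big)/2$. This value lies in $[0,1]$ and has mean $\psi(x)$.

**Alignment in total variation.** Work on the event of Theorem 3. Put $r_j=\hat g_jg_j$, so that $\hat g_j\mu_j=r_j\mu$ and $r_0=\mathrm{id}$. Let $F(g)=\mathbb E_\mu f(gx)/B$. The binomial formula gives
$$C_j=\tfrac12+2^{-k-1}\big(F-(I-P_{2\tau})^kF\big)(r_j).$$
Since $I-P_{2\tau}=-\int_0^{2\tau}P_t\mathcal L\,dt$, regularity gives
$$|(I-P_{2\tau})^kF|\le(2\tau\Lambda^2k^2)^k=2^{-k}.$$
By Theorem 3(c),
$$|F(r_j)-F(\mathrm{id})|\le2^{k+1}\cdot12N\eta+2\cdot2^{-k}=4\cdot2^{-k}\le\theta^2/B .$$

Invariance of $\gamma$ implies $\mathrm{KL}(r_j\mu\|\gamma)=\mathrm{KL}(\mu\|\gamma)$. This is finite by assumption 2. Therefore
$$\mathrm{KL}(r_j\mu\|p)=\mathrm{KL}(\mu\|p)+B\big(F(\mathrm{id})-F(r_j)\big)\le2\theta^2 .$$
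Pinsker's inequality and the triangle inequality through $p$ give
$$\mathrm{TV}(r_j\mu,\mu)\le2\theta\qquad\text{for all }j\le N. \tag{6}$$

**Comparison with every learner.** We use Le Cam's two-point argument. Fix a realization of $(r_i)$ on this event, and fix $j$. We have $r_i=s_ir_{i-1}$, with $|s_i|\le\Delta$ by Theorem 3(b). So the tasks $r_{\min(i,j)}\mathcal D_0$, for $i\le N$, form a $(\Delta,0)$-evolution. The constant sequence is another such evolution. By (6), their unlabeled data sets, with $m$ examples per task, have laws within $2mN\theta$ in total variation.

Take any learner with worst-case risk $R$ in Definition 2. For every output $\hat h$,
$$\begin{aligned}\mu_j(h\circ\hat g_j\ne h\circ g_j^{-1})&=(r_j\mu)(h\ne h\circ r_j^{-1})\\&\le(r_j\mu)(\hat h\ne h\circ r_j^{-1})+\mu(\hat h\ne h)+2\theta .\end{aligned}$$
Take expectations over the learner's output under the constant evolution. The second term has mean at most $R$. The first has mean at most $R+2mN\theta$, by comparison with the other evolution. The left side is therefore at most $2R+4mN\theta=2R+\alpha$.

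Now take the infimum over learners. The error bound follows because $\epsilon_j(h\circ g_j^{-1})=\epsilon_0(h)$. ∎

### A.3 Proof of Theorem 2

Run CPA with the critic $\psi_h$. Let $q_y(x)=\Pr_{\xi\sim\pi_\tau}[h(\xi x)=y]$. Then
$$\min(q_y,1-q_y)\le2q_y(1-q_y)\le\psi_h .$$

Fix $x$, $y$ and $s=e^A$ with $|A|\le\Delta$. Let $v(t)$ be $q_y(e^{tA}x)$ or $1-q_y(e^{tA}x)$, whichever is smaller at $t=0$. Lemma 1(d) gives $|v'|\le\kappa(v+\eta)$, where
$$\kappa=\Delta\sqrt{2\log(1/\eta)/\tau}\le\sqrt2/13 .$$
Put $K=2\Delta\sqrt{\log(1/\eta)/\tau}$, so that $e^\kappa-1\le K$. Grönwall's inequality gives
$$|q_y(sx)-q_y(x)|\le K(\psi_h(x)+\eta). \tag{7}$$

For a task $\mathcal D$, let $\mathcal E(\mathcal D)=\mathbb E[1-q_y(\xi x)]$, where $(x,y)\sim\mathcal D$ and $\xi\sim\pi_{2\tau}$. Then $\epsilon_i(h_i)=\mathcal E(\hat g_i\mathcal D_i)$. Also, $\hat g_i\mathcal D_i$ is within $\zeta$ of $s_i\hat g_{i-1}\mathcal D_{i-1}$ in total variation.

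Since $\xi s_i$ and $s_i\xi$ have the same law, we may apply (7) at the augmented input. This gives
$$\epsilon_i(h_i)\le\epsilon_{i-1}(h_{i-1})+\zeta+K(C_{i-1}+\eta).$$
By Theorem 3(c), $C_{i-1}+\eta\le\beta+12j\eta$ for $i\le j$. Summing over $i$ proves the theorem. ∎

### A.4 Proof of Proposition 1

We first prove a criterion. Suppose that each function $F$ in Definition 3 has the form $F(g)=\mathbb E_z\Theta(gz)$. Here $|z|\le R$, the function $\Theta$ is entire on $\mathbb C^d$, and $|\Theta(v)|\le2$ whenever $|\operatorname{Im}v|\le\sigma$, where $\sigma\le R$.

For complex $t_1,\dots,t_l$ with $|t_i|\le\sigma/(2Rl)$,
$$|ge^{t_1E_{i_1}}\cdots e^{t_lE_{i_l}}z-gz|\le R(e^{\sigma/(2R)}-1)\le\sigma .$$
Cauchy's estimate on this polydisc gives $|E_{i_1}\cdots E_{i_l}F|\le2(2Rl/\sigma)^l$. Hence
$$|\mathcal L^kF|\le2\Big(\frac{\dim G}2\Big)^k\Big(\frac{4Rk}\sigma\Big)^{2k}\le(\Lambda k)^{2k},\qquad\Lambda=4(R/\sigma)\sqrt{\dim G}.$$

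For the proposition, let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$, and let $c\ge0.9$ be the probability of the ball. Rotation invariance gives the required form, with
$$\Theta(v)=\frac1c\int_{|x|\le R'}\phi(x)\varphi_\sigma(x-v)\,dx .$$
If $|\operatorname{Im}v|\le\sigma$, then $|\Theta(v)|\le e^{1/2}/0.9<2$.

Finally, take $\gamma$ to be $\mathcal N(0,\sigma^2I)$ conditioned on the ball. The formula for $f$ is the logarithm of the Gaussian likelihood ratio averaged over $z$. Its bound follows from $|x|\le R'$ and $|z|\le R$. ∎

### A.5 Proof of Theorem 4

Write $Z=2+e^{-d/2}$. The criterion of Section A.4 applies with $z=e_1$, $R=1$, $\sigma=d^{-1/2}$ and
$$\Theta(v)=Z^{-1}\,\mathbb E_\gamma\big[\phi(x)(2+\cos(\sqrt d\langle v,x\rangle))\big].$$
Indeed, $|\cos(a+ib)|\le\cosh b$ gives $|\Theta(v)|\le(2+e^{1/2})/2<2$ when $|\operatorname{Im}v|\le\sigma$. So the source is $3d^{3/2}$-regular. Assumption 2 holds with $f=\log(2+\cos(\sqrt d\,x_1))$.

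We will also use the following estimate. If $v,w$ are unit vectors and $t=\sqrt d\,\min_\pm|v\pm w|\le1$, then
$$\gamma(h^v\ne h^w)=O(\sqrt t). \tag{8}$$
To see this, choose the sign of $v$ that attains the minimum. The phase $\sqrt d\langle w,x\rangle$ has a bounded density modulo $2\pi$, uniformly in $d$. So it lies within $\sqrt t$ of a label boundary with probability $O(\sqrt t)$. The two phases differ by an $\mathcal N(0,t^2)$ variable, which exceeds $\sqrt t$ in absolute value with probability at most $t$.

**(a)** Let $\hat v$ maximize the empirical mean of $\cos(\sqrt d\langle v,x\rangle)$ over unit vectors $v$, using $m=d^3$ examples. The population mean is
$$T(v)=\frac{4e^{-d/2}+e^{-d|v-w|^2/2}+e^{-d|v+w|^2/2}}{2Z}.$$
With $t=\sqrt d\,\min_\pm|v\pm w|$, this gives
$$T(w)-T(v)\ge\frac{1-e^{-t^2/2}-e^{-d}}{2Z}.$$
By symmetrization and the contraction inequality, the expected uniform deviation of the empirical mean is $O(d/\sqrt m)=o(1)$. Hence the value of $t$ at $\hat v$ tends to zero in probability. Since $\mu^w\le\frac32\gamma$, estimate (8) shows that $h^{\hat v}$ has expected error $o(1)$.

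**(b)** Two independent uniform unit vectors have absolute inner product above $1/2$ with probability at most $2e^{-d/8}$. By a union bound, there is a set $W$ of $\lfloor e^{d/20}\rfloor$ unit vectors whose pairwise inner products lie in $[-1/2,1/2]$.

Let $\chi(t)$ be either $\cos t$ or $(2+\cos t)\operatorname{sign}\cos(t/2)$, and put $\chi_w(x)=\chi(\sqrt d\langle w,x\rangle)$. Both choices are $4\pi$-periodic, have mean zero over a period, and are bounded by $3$. Their Fourier series converge in $L^2(\gamma)$, because the phase has a bounded density modulo $4\pi$. For distinct $w,w'\in W$ and integers $a,b$, we have $|aw+bw'|^2\ge(a^2+b^2)/2$. Thus
$$|\mathbb E_\gamma\chi_w\chi_{w'}|\le9\sum_{a,b\ne0}e^{-d|aw+bw'|^2/8}=O(e^{-d/8}).$$

For large $d$, the Gram matrix of $(\chi_w)_{w\in W}$ therefore has operator norm at most $10$. Set $\lambda=e^{-d/100}$. For each $\phi$ with $|\phi|\le1$, at most $10/\lambda^2$ vectors $w\in W$ satisfy $|\mathbb E_\gamma\phi\chi_w|>\lambda$.

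Let the oracle answer $\mathbb E_\gamma\phi$ whenever this is within tolerance, and answer truthfully otherwise. With $\chi=\cos$,
$$\mathbb E_{\mu^w}\phi-\mathbb E_\gamma\phi=\big(\mathbb E_\gamma\phi\chi_w-e^{-d/2}\,\mathbb E_\gamma\phi\big)/Z. \tag{9}$$
So the answer $\mathbb E_\gamma\phi$ is valid for all but $10/\lambda^2$ vectors $w$.

Fix the learner's random choices, and consider the run in which every answer is $\mathbb E_\gamma\phi$. Let $\hat h$ be its output. This run occurs for all but $10e^{d/100}/\lambda^2=o(|W|)$ vectors $w$. With the second choice of $\chi$,
$$\mathbb E_{\mu^w}[\hat h\,h^w]=\mathbb E_\gamma[\hat h\chi_w]/Z\le\lambda$$
for all but $10/\lambda^2$ further vectors. The error averaged over $w\in W$ is therefore at least $1/2-o(1)$. Averaging over the random choices proves (b).

**(c)** A planar rotation of length at most $\sqrt2\pi<5$ takes $e_1$ to $w$. Divide it into $d^2$ equal steps.

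Apply Theorem 1 with $m=d^3$ and $\alpha=\delta=1/d$. Then $k=O(\log d)$, so the speed condition $5/d^2\le1/(120d^{3/2}k^{3/2})$ holds for large $d$. By (a), $R_m^*=o(1)$. The SQ version was described in Section A.1.

**(d)** For $s\in[0,1]$, consider the task with labels $h^w$ and density proportional to $2+s\cos(\sqrt d\langle w,x\rangle)$ with respect to $\gamma$. First lower $s$ from $1$ to $0$ with direction $e_1$. Then turn the direction to $w$ while $s=0$. Finally raise $s$ to $1$.

Changing $s$ by $t$ changes the task by $O(t)$ in total variation, and (8) controls the middle phase. So $\mathrm{poly}(d,1/\kappa)$ steps suffice, with the same schedule for all $w$.

The marginals in the first two phases do not depend on $w$, and the oracle answers those queries exactly. In the last phase, (9) holds with $1/Z$ replaced by $s/(2+se^{-d/2})\le1/2$. The proof of (b) therefore applies unchanged. ∎
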